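\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ex}{\check\eta_{\tr}}

\begin{document}
\title{Signed Doeblin coefficients: The worst-case cost of undoing weak quantum noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
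Expansion coefficients limit how much distinguishability a channel can destroy. We study them for tensor powers of channels with equal input and output dimension, together with the cost of quantum error mitigation. First, a signed reverse Doeblin coefficient gives the exact decay rate of the trace distance expansion coefficient, for every Markovian noise at sufficiently short times and for Pauli channels with error probability at most $0.15$. Second, we consider how many noisy copies are needed to estimate a bounded observable, in the worst case over observables and mixed states, allowing collective measurements. The growth rate is given by a semidefinite program for every invertible channel if a noiseless reference system is present, and without one for Pauli channels with error probability at most $0.06$. Third, for all weak noise the rate without reference agrees to leading order with that of probabilistic error cancellation. This persists for pure states if the copies are measured one at a time. Finally, for translation-invariant finite-range Markovian noise of total strength $\lambda$, the worst-case cost is $e^{(4+o(1))\lambda}$ in the limit of a large lattice and then weak noise per site.
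\end{abstract}

\section{Introduction}

The trace distance expansion coefficient of a quantum channel $\cN$,
\begin{align}
\ex(\cN):=\inf_{\rho\neq\sigma}\frac{\|\cN(\rho)-\cN(\sigma)\|_1}{\|\rho-\sigma\|_1},
\end{align}
is the fraction of distinguishability that is guaranteed to survive. Hirche~\cite{hirche} bounded it from below by reverse Doeblin coefficients. These are semidefinite programs (SDPs) that look for the least noisy depolarizing channel into which $\cN$ can be degraded. He also asked for a better understanding of expansion coefficients and their uses; see~\cite{george,belzig,ibarrondo} for later work. In a device, noise acts on many systems at once, so the relevant channel is $\cN^{\otimes n}$. Here the reverse Doeblin bound says little. For qubit depolarizing noise of any fixed strength, however small, it is $O(4^{-n})$.

A closely related question is central to quantum error mitigation~\cite{cai}. Given copies of $\cN^{\otimes n}(\rho)$, how many do we need to estimate $\tr O\rho$? Probabilistic error cancellation (PEC)~\cite{temme} samples from a signed decomposition of $\cN^{-1}$. With the best decomposition it uses of order $\gamma(\cN)^{2n}$ copies, where~\cite{jiang,regula}
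\begin{align}
\gamma(\cN):=\|\cN^{-1}\|_\diamond .
\end{align}
For weak noise with $\lambda$ expected errors this is about $e^{4\lambda}$.

An exponential cost is known to be unavoidable~\cite{takagi22,takagi23,tsubouchi,quek}, and for local dephasing PEC is optimal among unbiased single-copy protocols~\cite{takagi22}. For general noise the known bounds do not determine the exponent. The bound of~\cite{tsubouchi} for random circuits scales as $e^{2\lambda}$, and PEC is often regarded as quadratically worse than necessary~\cite{filippov,chen}; see also~\cite{suchsland}. For qubit depolarizing noise, even Pauli observables of full weight cost only about $e^{8\lambda/3}$.

In this work we determine both exponents for weak noise. All channels have equal input and output dimension. Mitigation takes place after the noise, and its cost is the worst case over observables and states.
\begin{enumerate}
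\item We prove $\ex(\cN^{\otimes n})=\Theta(\gamma(\cN)^{-n})$ for $\cN=e^{t\cL}$, where $\cL$ is any Lindbladian and $t$ is below a threshold depending on $\cL$. The same holds for Pauli channels with error probability at most $0.15$ (Theorem~\ref{Thm:expansion}). It fails for strong depolarizing noise.
\item We give an SDP $\kappa(\cN)$ with $2\gamma-1\leq\kappa\leq\gamma^2$. In the presence of a noiseless reference system, the optimal number of copies is $\Theta(\kappa^n)$ for every invertible channel, even with biased estimators and collective measurements. The same holds without the reference for Pauli channels with error probability at most $0.06$ (Theorem~\ref{Thm:cost}).
\item If $\|\cN-\id\|_\diamond\leq\nu\leq\frac12$, the exponent of PEC is optimal up to a relative error $O(\nu\log\frac1\nu)$, without a reference and uniformly in the dimension (Theorem~\ref{Thm:weak}). Thus the constant $4$ in $e^{4\lambda}$ cannot be lowered in the worst case.
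\end{enumerate}
We extend the leading-order statement to translation-invariant noise with finite-range crosstalk, and to pure states whose copies are measured one at a time.

The main step concerns the reference system. The diamond norm uses a noiseless one, whereas in our problem every system is noisy. We show that for weak noise the reference can be projected onto a random vector at little or no loss. Roughly speaking, the hard instances hide a bit in the parity of the number of errors on a random code state. The random projection is the decoupling technique known from entanglement of assistance and state merging~\cite{svw,how}, which we apply to maps that are not positive.

Section~\ref{Sec:background} fixes the notation. Section~\ref{Sec:signed} treats expansion coefficients and Section~\ref{Sec:variance} the sampling cost. Section~\ref{Sec:applications} draws the consequences for PEC, and Section~\ref{Sec:conclusions} lists open problems.

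\section{Background and definitions}\label{Sec:background}

All systems are finite dimensional, logarithms are natural and $\|\cdot\|$ is the operator norm. Throughout, $\cN$ is a channel from a system of dimension $d\geq2$ to itself that is invertible as a linear map. If it were not invertible, two orthogonal states would have the same output. Its adjoint is $\cN^*$. We use the same letter for a vector and its density operator, and $\Phi$ is the maximally entangled state. Constants in $\Theta(\cdot)$ may depend on the channel but not on $n$, while $\asymp$ means equality up to universal constant factors.

For a linear map $\Lambda$ between spaces of matrices, let
\begin{align}
\|\Lambda\|_1:=\max_{\|X\|_1\leq1}\|\Lambda(X)\|_1,\qquad \|\Lambda\|_\diamond:=\sup_R\|\Lambda\otimes\id_R\|_1 .
\end{align}
The diamond norm is multiplicative under tensor products, is computed by an SDP, and is attained at some $X=\ket\psi\bra\phi$. If $\Lambda$ preserves hermiticity, we can take $\psi=\phi$ and $R$ of the input dimension~\cite{watrous}. Rectangular matrices are covered by padding with zeros.

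We use the fidelity $F(a,b)=\|\sqrt a\sqrt b\|_1$ of positive operators and its standard properties~\cite{watrous}. In particular, $\|\tr_E\ket\Omega\bra{\Omega'}\|_1=F(\Omega_E,\Omega'_E)$ for vectors on $BE$, and
\begin{align}
2F(a,b)\geq\tr a+\tr b-\|a-b\|_1. \label{Eq:PS}
\end{align}
The contraction coefficient $\eta_{\tr}$ is defined like $\ex$ with a supremum. For every channel $\cM$, of any output dimension, the relative entropy satisfies~\cite{ht}
\begin{align}
D(\cM(\rho)\|\cM(\sigma))\leq\eta_{\tr}(\cM)\,D(\rho\|\sigma). \label{Eq:HT}
\end{align}

A Pauli channel has the form $\cN=\sum_ap_aP_a(\cdot)P_a^\dagger$, where the $P_a$ are the $d^2$ Weyl operators, or tensor products of Weyl operators as for several qubits. The labels form an abelian group with $P_0=\Id$ and $P_aP_b\propto P_{a+b}$. The error probability is $r=1-p_0$, and $r<\frac12$ implies invertibility. The inverse has the same form, with real coefficients $q_a$ such that the convolution $p*q$ is the point mass at $0$. With the Bell states $\ket{\Phi_a}=(P_a\otimes\Id)\ket\Phi$, we have
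\begin{align}
(\cN^{-1}\otimes\id)(\Phi)=\sum_aq_a\Phi_a,\qquad\gamma(\cN)=\sum_a|q_a| . \label{Eq:Pauli-gamma}
\end{align}

Finally, the \emph{sampling cost} $S_{\epsilon,\delta}(\cN)$ is the least $m$ with the following property. For every hermitian $O$ with $\|O\|\leq1$ there is a measurement whose outcome on $\cN(\rho)^{\otimes m}$ lies within $\epsilon$ of $\tr O\rho$ with probability at least $1-\delta$, for every state $\rho$. The measurement may depend on $\cN$ and $O$ and act jointly on all copies. We always assume $\epsilon\leq\frac14$ and $\delta\leq\frac13$, and we write $S=S_{1/4,1/3}$.

\section{Signed reverse Doeblin coefficients}\label{Sec:signed}

The generalized reverse Doeblin coefficient $\check\alpha^H(\cN)$ of~\cite{hirche} is the least $p$ such that $\cD\circ\cN=(1-p)\id+pX\tr(\cdot)$ for some channel $\cD$ and some hermitian $X$ of trace one. We let the degrading channel also report a sign, and define
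\begin{align}
\check\alpha^S(\cN):=\inf\{p:(\cD_+-\cD_-)\circ\cN=(1-p)\id\},
\end{align}
where $\cD_\pm$ are completely positive and $\cD_++\cD_-$ is a channel. This recovers the cost of PEC.

\begin{lemma}\label{Lem:basic}
We have $1-\check\alpha^S(\cN)=1/\gamma(\cN)$ and
\begin{align}
\gamma(\cN)^{-n}\leq\ex(\cN^{\otimes n})\leq\frac{2}{\|(\cN^{-1})^{\otimes(n-1)}\|_1}. \label{Eq:sandwich}
\end{align}
\end{lemma}
\begin{proof}
Since $\|\cD_+-\cD_-\|_\diamond\leq1$, every feasible $p$ has $(1-p)\gamma\leq1$. Conversely, a map that preserves hermiticity and trace can be written as $c_+\cM_+-c_-\cM_-$, with channels $\cM_\pm$ and $c_\pm\geq0$ summing to its diamond norm~\cite{regula}. Applied to $\cN^{-1}$, this gives equality.

The first inequality is multiplicativity of the diamond norm. For the second, the real or imaginary part of an optimal input is a hermitian $X$ with $\|X\|_1\leq1$ that attains at least half of $\|(\cN^{-1})^{\otimes(n-1)}\|_1$. Let $X'$ be traceless and hermitian with $\|X'\|_1=1$, so that $\|\cN^{-1}(X')\|_1\geq1$. Then $(\cN^{-1})^{\otimes n}(X\otimes X')$ is a multiple of a difference of two states, and these states give the bound.
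\end{proof}

We call $\bar\cN:=\cD_++\cD_-$, for an optimal pair $\cD_\pm$, a \emph{sampling channel}. It is what PEC applies if the signs are ignored.

\subsection{Removing the reference system}

For a nonzero operator $Z$ on $BR$, both $|Z|/\|Z\|_1$ and $|Z^\dagger|/\|Z\|_1$ are states. Let $\Delta(Z)$ be the larger of their conditional entropies $H(R|B)$.

\begin{lemma}\label{Lem:remove}
Let $\Lambda$ be a linear map from a space of rectangular matrices to the operators on $B$. Let $Z=(\Lambda\otimes\id_R)(X)\neq0$ with $\|X\|_1\leq1$. If $\Delta(Z)<0$, then
\begin{align}
\|\Lambda^{\otimes n}\|_1\geq(1-o(1))\,\|Z\|_1^n .
\end{align}
\end{lemma}
\begin{proof}
Take a singular value decomposition $Z=z\sum_iw_i\ket{u_i}\bra{v_i}$ with $z=\|Z\|_1$. Define
\begin{align}
\ket\Omega=\sum_i\sqrt{w_i}\,\ket{u_i}_{BR}\ket i_E,\qquad\ket{\Omega'}=\sum_i\sqrt{w_i}\,\ket{v_i}_{BR}\ket i_E .
\end{align}
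Then $Z=z\tr_E\ket\Omega\bra{\Omega'}$, and both vectors have the marginal $W=\operatorname{diag}(w)$ on $E$. The assumption says that $H(W)<H(\Omega_B)$ and $H(W)<H(\Omega'_B)$.

Let $g,h$ be independent standard complex Gaussian vectors in $R^{\otimes n}$. Set $\ket{\Omega_g}=\bra g\,\ket\Omega^{\otimes n}$ and $\ket{\Omega'_h}=\bra h\,\ket{\Omega'}^{\otimes n}$, which are vectors on $B^nE^n$. We claim that
\begin{align}
\mathbb E\,\|\tr_{B^n}\Omega_g-W^{\otimes n}\|_1\to0. \label{Eq:decouple}
\end{align}
Fix $0<2s<H(\Omega_B)-H(W)$. Let $\Pi_B,\Pi_E$ be the $s$-typical projectors of $\Omega_B^{\otimes n}$ and $W^{\otimes n}$, and put $\ket\Xi=(\Pi_B\otimes\Pi_E)\ket\Omega^{\otimes n}$ and $\ket{\Xi_g}=\bra g\,\ket\Xi$. The distance $\zeta$ between the vectors $\ket\Xi$ and $\ket\Omega^{\otimes n}$ tends to zero. Since $\mathbb E\ket g\bra g=\Id$, the Cauchy--Schwarz inequality gives $\mathbb E\|\Omega_g-\Xi_g\|_1\leq2\zeta$. Also $\|\Xi_E-W^{\otimes n}\|_1\leq2\zeta$.

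The second moment $\mathbb E(\ket g\bra g)^{\otimes2}$ is the identity plus the swap. Hence
\begin{align}
\mathbb E\,\|\tr_{B^n}\Xi_g-\Xi_E\|_2^2=\tr\Xi_{RE}^2=\tr\Xi_B^2\leq e^{-n(H(\Omega_B)-s)},
\end{align}
where we used $\Xi_B\leq\Pi_B\Omega_B^{\otimes n}\Pi_B$. The operator on the left has rank at most $e^{n(H(W)+s)}$, so its expected trace norm tends to zero. This proves Equation~\eqref{Eq:decouple}, and the same argument applies to $\Omega'_h$.

Now use the input $X_{gh}=\bra gX^{\otimes n}\ket h$, which has no reference system. A singular value decomposition of $X^{\otimes n}$ and the Cauchy--Schwarz inequality show that $\mathbb E\|X_{gh}\|_1\leq1$. Its output is $z^n\tr_{E^n}\ket{\Omega_g}\bra{\Omega'_h}$. Therefore
\begin{align}
\|\Lambda^{\otimes n}\|_1\geq\mathbb E\|\Lambda^{\otimes n}(X_{gh})\|_1=z^n\,\mathbb E\,F(\tr_{B^n}\Omega_g,\tr_{B^n}\Omega'_h)\geq(1-o(1))z^n,
\end{align}
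by Equations~\eqref{Eq:PS} and~\eqref{Eq:decouple}.
\end{proof}

For Pauli channels we will apply this in the following situation. The normalized singular values $w$ of $Z$ have at most $d^2$ entries, and both $B$ marginals are maximally mixed. Then
\begin{align}
\max_iw_i\geq0.82\quad\Longrightarrow\quad\Delta(Z)\leq h_2(0.18)+0.18\log(d^2-1)-\log d<0 \label{Eq:hashing}
\end{align}
for all $d\geq2$, where $h_2$ is the binary entropy and $h_2(0.18)<0.472$.

\subsection{The exact expansion rate}

For general weak noise, the input that attains $\gamma(\cN)$ can be almost a product state. Continuity of the entropy then does not decide the sign of $\Delta$. The next lemma shows that a problem can only arise if the entanglement is exponentially small. Let $I_c(\rho,\cM)=H(\cM(\rho))-H(\cM^c(\rho))$ be the coherent information, where $\cM^c$ is a complementary channel.

\begin{lemma}\label{Lem:coherent}
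Let $\cM$ be a channel with $\|\cM-\id\|_\diamond\leq\nu\leq\frac12$, and let $\rho$ be a state with $s=1-\|\rho\|>0$. Then
\begin{align}
I_c(\rho,\cM)\geq s\Big(\frac18-2\sqrt\nu\,\log\frac{ed}{s}\Big).
\end{align}
\end{lemma}
\begin{proof}
Write $\rho=\sum_ir_i\psi_i$ with decreasing eigenvalues. The outputs of $\cM$ and $\cM^c$ on a pure state have the same entropy, so
\begin{align}
I_c(\rho,\cM)=\sum_ir_iD(\cM(\psi_i)\|\cM(\rho))-\sum_ir_iD(\cM^c(\psi_i)\|\cM^c(\rho)).
\end{align}
For $i\geq2$ we have $\|\cM(\psi_i-\rho)\|_1\geq2(1-\nu)(1-r_i)\geq\frac12$. By Pinsker's inequality the first sum is at least $s/8$.

Two channels at diamond distance at most $\nu$ have Stinespring isometries at distance at most $\sqrt\nu$~\cite{ksw}. Thus all outputs of $\cM^c$ are within $2\sqrt\nu$ of one state in trace norm, and $\eta_{\tr}(\cM^c)\leq2\sqrt\nu$. By Equation~\eqref{Eq:HT}, the second sum is at most $2\sqrt\nu H(\rho)$. Finally, $H(\rho)\leq h_2(s)+s\log d\leq s\log(ed/s)$.
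\end{proof}

\begin{theorem}\label{Thm:expansion}
We have
\begin{align}
\ex(\cN^{\otimes n})=\Theta\big((1-\check\alpha^S(\cN))^n\big)=\Theta\big(\gamma(\cN)^{-n}\big)
\end{align}
in each of the following cases.
\begin{enumerate}
\item Some pure state $\psi_{AR}$ attaining $\|\cN^{-1}\|_\diamond$ is a product state or satisfies $I_c(\psi_A,\bar\cN)>0$.
\item $\cN$ is a Pauli channel with error probability at most $0.15$.
\item $\cN=\cN_t$ with $0\leq t<t_0$. Here $(\cN_t)_{t\geq0}$ is any family of channels that is real analytic at $t=0$ with $\cN_0=\id$, and $t_0>0$ depends on the family. This includes $e^{t\cL}$ for every Lindbladian $\cL$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Equation~\eqref{Eq:sandwich}, it suffices to show that $\|(\cN^{-1})^{\otimes n}\|_1\geq(1-o(1))\gamma^n$.

(1) If $\psi$ is a product state, use the input $\psi_A^{\otimes n}$. Otherwise consider
\begin{align}
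Z=(\cN^{-1}\otimes\id)(\psi)=\gamma\big[(\cD_+\otimes\id)(\psi)-(\cD_-\otimes\id)(\psi)\big].
\end{align}
The two positive operators have total trace one, and their difference has trace norm one. They therefore have orthogonal supports, so $|Z|/\gamma=(\bar\cN\otimes\id)(\psi)$. Hence $\Delta(Z)=-I_c(\psi_A,\bar\cN)<0$ and Lemma~\ref{Lem:remove} applies.

(2) Take $Z=\sum_aq_a\Phi_a$. For $a\neq0$ we have $p_0q_a=-\sum_{b\neq0}p_bq_{a-b}$. Summing absolute values gives $p_0(\gamma-|q_0|)\leq r\gamma$, that is,
\begin{align}
\frac{|q_0|}\gamma\geq\frac{1-2r}{1-r}. \label{Eq:q0}
\end{align}
This exceeds $0.82$ for $r\leq0.15$. We conclude by Equation~\eqref{Eq:hashing} and Lemma~\ref{Lem:remove}.

(3) For small $t$ the channel is invertible and $\|\cN_t^{-1}-\id\|_\diamond=O(t)$. Moreover, $\bar\cN_t=\cN_t^{-1}/\gamma+2\cD_-$ and $2\cD_-^*(\Id)=(1-1/\gamma)\Id$. Thus $\|\bar\cN_t-\id\|_\diamond=O(t)$.

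Let $s(t)$ be the maximum of $1-\|\psi_A\|$ over the pure states on $\mathbb C^d\otimes\mathbb C^d$ that attain $\gamma(\cN_t)$. The trace norm and the operator norm are semialgebraic functions. By the Tarski--Seidenberg theorem, $s(t)$ is a semialgebraic function of the entries of $\cN_t$. On a small closed interval it is therefore definable in the real field with restricted analytic functions. This structure is o-minimal and polynomially bounded~\cite{dries}. In particular, a nonnegative definable function either vanishes on some interval $(0,t_0)$, or is at least $t^k$ on such an interval for some $k$.

In the first case the optimal inputs are product states. In the second case $\sqrt t\log(ed/s(t))\to0$, so Lemma~\ref{Lem:coherent} gives an optimal input with $I_c(\psi_A,\bar\cN_t)>0$ for all small $t>0$. Either way, part (1) applies.
\end{proof}

\subsection{Example}\label{Sec:example1}

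Consider the qubit depolarizing channel $\cD_p=(1-p)\id+p\frac\Id2\tr(\cdot)$ with $0<p<1$, and put $\mu=1/(1-p)$. Then $q_0=(1+3\mu)/4$ and $q_a=-(\mu-1)/4$ for $a\neq0$. Hence $\gamma=(2+p)\mu/2$ and $1-q_0/\gamma=3p/(4+2p)$. Using Equation~\eqref{Eq:hashing} directly, we find
\begin{align}
\ex(\cD_p^{\otimes n})=\Theta\bigg(\Big(\frac{2-2p}{2+p}\Big)^n\bigg)\qquad\text{for } p\leq0.27 .
\end{align}
This is exponentially smaller than $\ex(\cD_p)^n=(1-p)^n$.

For comparison, let $x=1-\check\alpha^H(\cD_p^{\otimes n})$. The degrading map must be $x(\cD_p^{-1})^{\otimes n}+(1-x)X\tr(\cdot)$. Testing its Choi state on a Bell state with a single error gives $xq_0^{n-1}(\mu-1)/4\leq4^{-n}$. So the unsigned bound is $O(4^{-n})$, as stated in the introduction.

A restriction on the noise strength is necessary. Comparing with the Hilbert--Schmidt norm gives $\|(\cD_p^{-1})^{\otimes n}\|_1\leq(\sqrt2\mu)^n$, and $\sqrt2\mu<\gamma$ for $p>2\sqrt2-2$.

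\section{The variance coefficient}\label{Sec:variance}

Telling apart two states at trace distance $x$ can take anywhere between order $1/x$ and order $1/x^2$ copies. To determine the sampling cost we therefore need a second-moment version of the above. Define
\begin{align}
V(\cN):=\max_{Y\neq0}\frac{\|\cN^*(Y^\dagger Y)\|}{\|\cN^*(Y)\|^2},\qquad\kappa(\cN):=\sup_RV(\cN\otimes\id_R).
\end{align}
We call $\kappa$ the \emph{variance coefficient}.

Measuring $(\cN^*)^{-1}(O)$ is known to be the best unbiased estimator of $\tr O\rho$~\cite{watanabe}; see~\cite{zhao} for the quasiprobability cost of a fixed observable. The next proposition shows that, in the worst case, bias and collective measurements gain only a constant factor. It follows the classical duality between linear estimators and two-point bounds~\cite{donoho,pw}. The fidelity form of the two-point bound was used for mitigation in~\cite{takagi23}.

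\begin{proposition}\label{Prop:SV}
For $\epsilon\leq\frac14$ and $\delta\leq\frac13$, we have
\begin{align}
S_{\epsilon,\delta}(\cN)\asymp\frac{V(\cN)}{\epsilon^2}\log\frac1\delta .
\end{align}
The upper bound is achieved by measuring each copy separately.
\end{proposition}
\begin{proof}
Measure $Y=(\cN^*)^{-1}(O)$ on each copy. The outcome has mean $\tr O\rho$ and second moment at most $V$. A median of means gives the upper bound.

For the converse, let $v$ be the largest variance of $Y$ in $\cN(\sigma)$, over states $\sigma$ and hermitian $Y$ with $\|\cN^*(Y)\|\leq1$. Taking $\cN^*(Y)$ with eigenvalues $\pm1$ and mean zero in $\sigma$, Kadison's inequality gives $v\geq1$. For a general $Y=Y_1+iY_2$ we have $Y^\dagger Y\leq2Y_1^2+2Y_2^2$. Hence $V\leq4(v+1)\leq8v$.

Take $Y$ and $\sigma$ attaining $v$. Put $\tau=\cN(\sigma)$, $Y_0=Y-\tr(\tau Y)\Id$ and
\begin{align}
X=\cN^{-1}\Big(\frac{Y_0\tau+\tau Y_0}2\Big).
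\end{align}
This operator is hermitian and traceless. Since $\tr X\cN^*(Y)=v$, its trace norm $x$ is at least $v$. The states
\begin{align}
\rho_\pm=\frac\sigma2+\frac{|X|}{2x}\pm\frac{2\epsilon X}x
\end{align}
give expectation values of $O=\operatorname{sgn}X$ that differ by $4\epsilon$.

Let $Q$ be an element of a POVM and $p_\pm=\tr Q\cN(\rho_\pm)$. Then $p_++p_-\geq\tr Q\tau$. By the Cauchy--Schwarz inequality,
\begin{align}
(\sqrt{p_+}-\sqrt{p_-})^2\leq\frac{(p_+-p_-)^2}{p_++p_-}\leq\frac{16\epsilon^2}{x^2}\tr QY_0\tau Y_0 .
\end{align}
Summing over a POVM that attains the fidelity $F$ of $\cN(\rho_+)$ and $\cN(\rho_-)$, we get $1-F\leq8\epsilon^2/v\leq\frac12$. Thus $F\geq e^{-16\epsilon^2/v}$.

An estimator using $m$ copies distinguishes $\rho_+$ from $\rho_-$ with both error probabilities at most $\delta$. Data processing gives $F^m\leq2\sqrt{\delta(1-\delta)}$, and so
\begin{align}
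m\geq\frac v{32\epsilon^2}\log\frac1{4\delta(1-\delta)} .
\end{align}
For $\delta\leq\frac13$ the logarithm is at least a constant times $\log\frac1\delta$.
\end{proof}

Next, we write $V$ as the square of a norm. Let $U:A\to BE$ be a Stinespring isometry of $\cN$. For a rectangular matrix $X:BE\to A$, set
\begin{align}
\Lambda_\cN(X):=\cN^{-1}(\tr_EUX).
\end{align}

\begin{proposition}\label{Prop:kappa}
We have $V(\cN)=\|\Lambda_\cN\|_1^2$ and $\kappa(\cN)=\|\Lambda_\cN\|_\diamond^2$. In particular, $\kappa$ is multiplicative under tensor products and can be computed by an SDP. Moreover,
\begin{align}
2\gamma(\cN)-1\leq\kappa(\cN)\leq\gamma(\cN)^2. \label{Eq:kappa-gamma}
\end{align}
\end{proposition}
\begin{proof}
If $O=\cN^*(Y)$, then $\tr O\Lambda_\cN(X)=\tr(Y\otimes\Id)UX$. Maximizing over $X$ and then over $O$ gives the first claim, because $\|(Y\otimes\Id)U\|^2=\|\cN^*(Y^\dagger Y)\|$. The second follows from $\Lambda_{\cN\otimes\cM}=\Lambda_\cN\otimes\Lambda_\cM$ and $\Lambda_{\id}=\id$.

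Let $\cM=\cN\otimes\id_R$. The upper bound holds since $\|\cM^*(Y^\dagger Y)\|\leq\|Y\|^2\leq\gamma^2\|\cM^*(Y)\|^2$. For the lower bound write $\gamma=1+2a$, where we can assume $a>0$. For a state $\psi$ attaining $\gamma$ there are orthogonal states $\rho_\pm$ with $\cM^{-1}(\psi)=(1+a)\rho_+-a\rho_-$. Equivalently,
\begin{align}
\cM(\rho_+)=\frac{\psi+a\,\cM(\rho_-)}{1+a}.
\end{align}
Let $Y$ be the hermitian operator with $\cM^*(Y)=\operatorname{sgn}\cM^{-1}(\psi)$. It has mean $\gamma$ in $\psi$ and mean $-1$ in $\cM(\rho_-)$. Therefore
\begin{align}
\kappa\geq\tr\cM(\rho_+)Y^2\geq\frac{\gamma^2+a}{1+a}=2\gamma-1 .
\end{align}
\end{proof}

The two sides of Equation~\eqref{Eq:kappa-gamma} differ by only $(\gamma-1)^2$. This is the reason why PEC is nearly optimal for weak noise. For Pauli channels, the SDP takes the form of the usual relaxation of MAX-CUT.

\begin{lemma}\label{Lem:Pauli}
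For an invertible Pauli channel,
\begin{align}
\kappa(\cN)=\max\ \sum_ap_a\Big\|\sum_cq_{c-a}\,x_c\Big\|^2, \label{Eq:Pauli-kappa}
\end{align}
where the maximum is over real unit vectors $x_c$. If $r\leq0.06$, then $\|\Lambda_\cN\|_\diamond$ is attained with an output $Z$ that has $\Delta(Z)<0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{App:Pauli}.
\end{proof}

\begin{theorem}\label{Thm:cost}
For every invertible channel, every $n$, and all $\epsilon\leq\frac14$ and $\delta\leq\frac13$,
\begin{align}
\sup_RS_{\epsilon,\delta}(\cN^{\otimes n}\otimes\id_R)\asymp\frac{\kappa(\cN)^n}{\epsilon^2}\log\frac1\delta .
\end{align}
Suppose in addition that $V(\cN)=\kappa(\cN)$, or that $\|\Lambda_\cN\|_\diamond$ is attained with an output $Z$ that has $\Delta(Z)<0$. Then
\begin{align}
S_{\epsilon,\delta}(\cN^{\otimes n})=\Theta\Big(\frac{\kappa(\cN)^n}{\epsilon^2}\log\frac1\delta\Big),
\end{align}
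with constants depending only on $\cN$. This applies to every Pauli channel with error probability at most $0.06$.
\end{theorem}
\begin{proof}
The first claim combines Proposition~\ref{Prop:SV} with the multiplicativity of $\kappa$. For the second, note that $V(\cN)^n\leq V(\cN^{\otimes n})=\|\Lambda_\cN^{\otimes n}\|_1^2\leq\kappa^n$. If $\Delta(Z)<0$, Lemma~\ref{Lem:remove} gives $V(\cN^{\otimes n})\geq(1-o(1))\kappa^n$. Now use Proposition~\ref{Prop:SV} again. The last statement follows from Lemma~\ref{Lem:Pauli}.
\end{proof}

\subsection{Examples}\label{Sec:example2}

For qubit dephasing with $r<\frac12$, the Pauli $X$ observable shows that $V=\kappa=\gamma^2=(1-2r)^{-2}$. The upper bound in Equation~\eqref{Eq:kappa-gamma} is attained, in agreement with~\cite{takagi22}.

The amplitude damping channel $\cA_\eta$ with transmissivity $\eta\in(0,1]$ attains the lower bound. Appendix~\ref{App:examples} shows that
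\begin{align}
S(\cA_\eta^{\otimes n})=\Theta\big((4/\eta-3)^n\big),\qquad\ex(\cA_\eta^{\otimes n})=\Theta\big((2/\eta-1)^{-n}\big).
\end{align}
The second formula can be compared with $\ex(\cA_\eta)=\eta$ from~\cite{hirche}.

For the qubit depolarizing channel, the same appendix gives
\begin{align}
S(\cD_p^{\otimes n})=\Theta\bigg(\Big(\frac{4+4p-5p^2}{4(1-p)^2}\Big)^n\bigg)\qquad\text{for }p\leq0.15 .
\end{align}
At $p=0.1$ the base is $1.343$. It is $1.361$ for PEC and $1.235$ for a Pauli observable of full weight.

\section{Applications and Extensions}\label{Sec:applications}

\subsection{Error cancellation is optimal to leading order}

Define the rates
\begin{align}
\xi_{\tr}(\cN):=-\lim_{n\to\infty}\frac1n\log\ex(\cN^{\otimes n}),\qquad\xi_S(\cN):=\lim_{n\to\infty}\frac1n\log S(\cN^{\otimes n}).
\end{align}
Since $\|\Lambda^{\otimes n}\|_1$ is supermultiplicative, the limit $\xi(\Lambda):=\lim\frac1n\log\|\Lambda^{\otimes n}\|_1$ exists. Lemma~\ref{Lem:basic} and Propositions~\ref{Prop:SV} and~\ref{Prop:kappa} show that $\xi_{\tr}(\cN)=\xi(\cN^{-1})$ and $\xi_S(\cN)=2\xi(\Lambda_\cN)$.

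\begin{theorem}\label{Thm:weak}
There is a universal constant $C$ such that the following holds in every dimension. If $\|\cN-\id\|_\diamond\leq\nu\leq\frac12$ and $f=C\nu\log\frac1\nu$, then
\begin{align}
(1-f)\log\gamma(\cN)&\leq\xi_{\tr}(\cN)\leq\log\gamma(\cN),\\
2(1-f)\log\gamma(\cN)&\leq\xi_S(\cN)\leq2\log\gamma(\cN).
\end{align}
\end{theorem}
\begin{proof}
The upper bounds were shown above. Both rates are nonnegative, so by enlarging $C$ we can assume that $\nu$ is small. The Neumann series gives $\gamma\leq1/(1-\nu)$.

Let $\Lambda$ be either $\cN^{-1}$ or $\Lambda_\cN$. Let $X=\ket\psi\bra\phi$ attain its diamond norm $z\in[1,\gamma]$, with output $Z$. In both cases $\Phi$ is also the output of an input $X_0$ of trace norm one, namely $(\cN\otimes\id)(\Phi)$ or $\ket\Phi\bra\Phi U^\dagger$. The input $X^{\otimes k}\otimes X_0^{\otimes l}$ to $\Lambda^{\otimes(k+l)}$ has an output of trace norm $z^k$, with $\Delta=k\Delta(Z)-l\log d$. Applying Lemma~\ref{Lem:remove} whenever this is negative, we obtain
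\begin{align}
\xi(\Lambda)\geq\frac{\log z}{1+\max\{\Delta(Z),0\}/\log d}. \label{Eq:sharing}
\end{align}

We now show that $Z$ is within $O(\nu)$ of an operator of rank one. The operator $T=(\cN\otimes\id)(Z)$ satisfies $\|T-Z\|_1\leq\nu z$ and $\|T\|_1\geq1-\nu$. If $\Lambda=\cN^{-1}$, then $T=X$ has rank one.

If $\Lambda=\Lambda_\cN$, then $T=\tr_EU\ket\psi\bra\phi$. Since $\bra\psi(\cN\otimes\id)(\psi)\ket\psi\geq1-\nu$, there is a rank-one projector $\Pi$ on $E$ with $\|\Pi U\psi\|^2\geq1-\nu$. Write $\|\Pi U\psi\|=\cos\theta$ and $\|\Pi\phi\|=\cos\theta'$ with angles in $[0,\frac\pi2]$. Splitting the partial trace along $\Pi$ gives $T=T_0+T_1$, where $T_0$ has rank at most one and
\begin{align}
\|T_0\|_1\leq\cos\theta\cos\theta',\qquad\|T_1\|_1\leq\sin\theta\sin\theta' .
\end{align}
Hence $\cos(\theta-\theta')\geq1-\nu$. Both angles are therefore $O(\sqrt\nu)$, and $\|T_1\|_1=O(\nu)$.

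It follows that the largest normalized singular value of $Z$ is $1-O(\nu)$. The range of $Z$ lies in $\mathbb C^d\otimes\operatorname{supp}\psi_R$, so its rank is at most $d^2$. The entropy of the normalized singular values bounds $\Delta(Z)$, which gives
\begin{align}
\Delta(Z)\leq O\big(\nu\log\tfrac1\nu\big)+O(\nu)\log d .
\end{align}
By Equation~\eqref{Eq:sharing}, $\xi(\Lambda)\geq(1-O(\nu\log\frac1\nu))\log z$. For $z=\gamma$ this is the first claim. For $z=\sqrt\kappa$ we use $\log\kappa\geq\log(2\gamma-1)\geq2(1-O(\nu))\log\gamma$.
\end{proof}

\subsection{Noise with crosstalk}

For a Lindbladian $\cL$ with jump operators $L_a$, define the error rate
\begin{align}
\Gamma(\cL):=\max_\rho\sum_a\big(\tr\rho L_a^\dagger L_a-|\tr\rho L_a|^2\big). \label{Eq:Gamma}
\end{align}
It is subadditive in $\cL$ and is not changed by adding idle systems.

\begin{lemma}\label{Lem:Lindblad}
As $t\downarrow0$, we have $\gamma(e^{t\cL})=1+2t\Gamma(\cL)+O(t^2)$. For all $t\geq0$, we have $\gamma(e^{t\cL})\leq e^{2t\Gamma(\cL)}$.
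\end{lemma}
\begin{proof}
Let $\psi_{AR}$ be pure, $W=(\cL\otimes\id)(\psi)$ and $Q=\Id-\psi$. Then $QWQ=\sum_aQL_a\psi L_a^\dagger Q$ is positive. Its trace $\Gamma_\psi$ is the sum in Equation~\eqref{Eq:Gamma} at $\rho=\psi_A$. Since $\tr W=0$, we have $\bra\psi W\ket\psi=-\Gamma_\psi$. With $b=\|QW\ket\psi\|\leq\|\cL\|_\diamond$, pinching and the triangle inequality give
\begin{align}
1+2t\Gamma_\psi\leq\|\psi-tW\|_1\leq\sqrt{(1+t\Gamma_\psi)^2+4t^2b^2}+t\Gamma_\psi .
\end{align}
Maximizing over $\psi$ proves the first claim. The second follows from $\gamma(e^{t\cL})\leq\gamma(e^{t\cL/k})^k$ as $k\to\infty$.
\end{proof}

Now place $n=M^D$ qudits on the torus $\mathbb Z_M^D$. Let $\cL^{(M)}$ be the sum of all translates of a fixed Lindbladian of finite support. Assume that one of its jump operators is not a multiple of the identity. The total noise strength is
\begin{align}
\lambda:=t\,\Gamma(\cL^{(M)}).
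\end{align}

\begin{theorem}\label{Thm:lattice}
In this setting, the channel $\cN=e^{t\cL^{(M)}}$ satisfies
\begin{align}
\lim_{t\downarrow0}\,\limsup_{M\to\infty}\Big|\frac{\log S(\cN)}\lambda-4\Big|=0,\qquad\lim_{t\downarrow0}\,\limsup_{M\to\infty}\Big|\frac{\log\ex(\cN)}\lambda+2\Big|=0 .
\end{align}
\end{theorem}
\begin{proof}
Constants in this proof depend only on the local Lindbladian and on $D$. The maximally mixed state shows that $\lambda\geq ctn$ for some $c>0$. Lemma~\ref{Lem:Lindblad} gives $V(\cN)\leq e^{4\lambda}$ and $\ex(\cN)\geq e^{-2\lambda}$.

For the converse, fix $\ell$, let $M\geq\ell^2$, and pack $k=\lfloor M/\ell\rfloor^D$ disjoint cubes of side $\ell$ into the torus. Write $\cL^{(M)}=\cL_0+\cL_1$, where $\cL_0$ collects the terms supported inside a cube. Then $\cL_0$ consists of $k$ independent copies of a Lindbladian $\cL_\square$, and $\cL_1$ has $O(n/\ell)$ terms. In particular,
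\begin{align}
\Gamma(\cL^{(M)})\leq k\Gamma(\cL_\square)+O(n/\ell). \label{Eq:blocks}
\end{align}

Put $\cN_0=e^{t\cL_0}$ and write $\cN=\cN_0\circ\cT_t$. Then $\frac{\mathrm d}{\mathrm dt}\cT_t=\cK_t\circ\cT_t$ with $\cK_t=e^{-t\cL_0}\circ\cL_1\circ e^{t\cL_0}$. Each term of $\cL_1$ meets a bounded number of cubes and commutes with the evolution of all others. For $t\leq\ell^{-D}$ this gives $\|\cK_t\|_\diamond=O(n/\ell)$. By Gr\"onwall's inequality, both $\cT_t$ and its inverse have diamond norm at most $K=e^{O(tn/\ell)}$.

Consequently, $\|\cN^*(Y)\|\leq K\|\cN_0^*(Y)\|$ and $\|\cN_0^*(Y^\dagger Y)\|\leq K\|\cN^*(Y^\dagger Y)\|$. Also, $\cT_t$ is a bijection of the traceless hermitian operators. Thus
\begin{align}
V(\cN)\geq K^{-3}\,V\big((e^{t\cL_\square})^{\otimes k}\big),\qquad\ex(\cN)\leq K\,\ex\big((e^{t\cL_\square})^{\otimes k}\big).
\end{align}
For fixed $\ell$, Theorem~\ref{Thm:weak} and Lemma~\ref{Lem:Lindblad} give $\xi_S(e^{t\cL_\square})=4t\Gamma(\cL_\square)+o(t)$ and $\xi_{\tr}(e^{t\cL_\square})=2t\Gamma(\cL_\square)+o(t)$. By Equation~\eqref{Eq:blocks} and Proposition~\ref{Prop:SV}, each limit superior in the claim is $O(1/\ell)+o(1)$ as $t\downarrow0$. Since $\ell$ was arbitrary, the result follows.
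\end{proof}

If the jump operators are $\sqrt{\lambda_a}P_a$ with nontrivial Pauli strings $P_a$, then $\lambda=t\sum_a\lambda_a$ is the expected number of errors. In this case $e^{4\lambda}$ is the overhead of the protocol implemented in~\cite{berg}.

\subsection{Pure states}

The hard states in Proposition~\ref{Prop:SV} are mixed, while the ideal output of a computation is often pure. For protocols without quantum memory between runs, this promise does not change the leading order. Define $S_{\mathrm{pure}}$ like $S_{1/10,1/10}$ with two changes. The input $\rho$ is promised to be pure, and the copies are measured one at a time. Each measurement may be entangled within its copy and may depend on all earlier outcomes.

\begin{proposition}\label{Prop:pure}
For every invertible channel, with $\xi=\xi_S(\cN)$,
\begin{align}
\frac\xi{1+2\xi/\log d}\leq\liminf_{n\to\infty}\frac{\log S_{\mathrm{pure}}(\cN^{\otimes n})}n\leq\limsup_{n\to\infty}\frac{\log S_{\mathrm{pure}}(\cN^{\otimes n})}n\leq\xi .
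\end{align}
\end{proposition}
\begin{proof}
The upper bound follows from Proposition~\ref{Prop:SV}. For the lower bound we adapt the purity testing argument of~\cite{cchl}. Let $\ket\psi=\sqrt\rho\ket g$ with $g$ a standard complex Gaussian vector. For positive operators $Q_1,\dots,Q_N$,
\begin{align}
\mathbb E\prod_i\bra\psi Q_i\ket\psi\geq\prod_i\tr\rho Q_i .
\end{align}
By linearity it suffices to check this for $Q_i$ of rank one. The left side is then the permanent of a positive semidefinite matrix, by Wick's formula, and such a permanent is at least the product of the diagonal entries~\cite{marcus}. Wick's formula also gives
\begin{align}
\mathbb E\langle\psi|\psi\rangle^N\leq\sum_{\pi}\|\rho\|^{N-\operatorname{cyc}(\pi)}=\prod_{j=0}^{N-1}(1+j\|\rho\|)\leq e^{N^2\|\rho\|/2},
\end{align}
where $\operatorname{cyc}(\pi)$ counts the cycles of a permutation of $N$ elements. In an adaptive protocol on $N$ copies, each transcript has probability of the form $\prod_i\tr\rho Q_i$. So if an event has probability at most $x$ on all pure states, it has probability at most $xe^{N^2\|\rho\|/2}$ on $\rho$.

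Let $m=S_{\mathrm{pure}}(\cN^{\otimes n})$, and let $\hat o$ be the estimate for an observable $O$. For the analysis only, let $\bar o$ be the empirical mean of $O$ on $8000$ further noiseless copies. By Chebyshev's inequality, its error exceeds $\frac1{20}$ with probability at most $\frac1{20}$. Hence $|\hat o-\bar o|>\frac3{20}$ has probability at most $\frac3{20}$ on every pure state. If $(m+8000)^2\|\rho\|\leq1$, it follows that $|\hat o-\tr O\rho|>\frac15$ has probability at most $\frac3{20}\sqrt e+\frac1{20}<\frac13$.

Apply this to $\rho=\rho'\otimes(\Id/d)^{\otimes k}$ and $O=O'\otimes\Id$. The estimator can prepare the last $k$ noisy systems by itself, so
\begin{align}
m\geq\min\big\{d^{k/2}-8000,\ S(\cN^{\otimes(n-k)})\big\}.
\end{align}
For $\xi>0$, choose $k/n\to2\xi/(2\xi+\log d)$. For $\xi=0$ there is nothing to prove.
\end{proof}

\subsection{Interventions inside a circuit}

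So far the observable was known and the noise acted once. PEC also works inside a circuit, without using any knowledge of that circuit. For Pauli noise, such ignorance makes it exactly optimal.

Consider a hidden circuit with $T$ marked wires whose only output is a sign. In each run, a known invertible Pauli channel $\cN_j$ acts on the $j$th marked wire. The rest of the circuit is noiseless and may contain measurements. Directly after each $\cN_j$, a strategy may act on that wire together with its own quantum memory, and it may interleave different runs. The goal is to estimate the mean output of the circuit without noise or interventions.

\begin{proposition}\label{Prop:circuit}
In this model, the worst-case number of runs needed for accuracy $\epsilon\leq\frac14$ and failure probability $\delta\leq\frac13$ is $\asymp\prod_j\gamma(\cN_j)^2\,\epsilon^{-2}\log\frac1\delta$.
\end{proposition}
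\begin{proof}
The upper bound is PEC with Hoeffding's inequality. For the converse, let each marked wire carry half of a fresh copy of $\Phi$. When the wire returns, the circuit makes a Bell measurement. On outcome $c$ it draws a sign with mean
\begin{align}
f(c)=\frac1\gamma\sum_bq_b\,s(c+b),
\end{align}
where $s(b)\in\{\pm1\}$ is the sign of $q_b$ and we omit the index $j$. The output is the product of these signs with an independent sign of mean $\pm2\epsilon$. Since $f(0)=1$, the two circuits have ideal means $\pm2\epsilon$.

An error $P_a$ on the marked wire equals $P_a^T$ on the hidden half of $\Phi$. There it commutes with the strategy and shifts the Bell outcome by $a$. Moreover, $\sum_ap_af(c+a)=s(c)/\gamma$. A noisy run is therefore equivalent to a fixed noiseless circuit with output $\prod_js_j(c_j)$, multiplied by an independent coin of mean $\pm x$, where $x=2\epsilon/\prod_j\gamma(\cN_j)$. Any strategy with $m$ runs can be simulated from $m$ such coins. The two coins have fidelity $\sqrt{1-x^2}$, and we conclude as in Proposition~\ref{Prop:SV}.
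\end{proof}

\section{Conclusions}\label{Sec:conclusions}

Allowing the degrading channel to report a sign turns the reverse Doeblin coefficient into the exact expansion rate of tensor powers, for Markovian noise at short times and for Pauli noise below a fixed threshold. Its second-moment analogue governs the worst-case cost of error mitigation. For weak noise, that cost has the same exponent as PEC to leading order. This does not exclude savings for typical circuits or special observables, but it shows that they must rely on such structure.

Three questions remain open. First, we proved $\xi_S=\log\kappa$ for Pauli channels below a threshold and for amplitude damping, but only to leading order for general Markovian noise. We do not know whether it is always exact at short times. Second, the exact expansion rate for strong depolarizing noise is unknown. Third, we have not determined the cost for pure states when collective measurements are allowed.

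\appendices
\section{Proof of Lemma~\ref{Lem:Pauli}}\label{App:Pauli}

\begin{proof}
Let $T_{ca}=q_{c-a}\sqrt{p_a}$ and $M=TT^{\mathsf T}$. Denote the right side of Equation~\eqref{Eq:Pauli-kappa} by $\kappa'$. In terms of the Gram matrix $G$ of the $x_c$, SDP duality gives
\begin{align}
\kappa'=\max\{\tr MG:G\geq0,\ G_{cc}=1\}=\min\Big\{\sum_cb_c:\operatorname{diag}(b)\geq M\Big\}.
\end{align}
Both programs are strictly feasible. Fix optimal $x_c$ and $b_c$. By complementary slackness,
\begin{align}
\sum_{c'}M_{cc'}x_{c'}=b_cx_c. \label{Eq:slack}
\end{align}

We first show $\kappa\leq\kappa'$. Use the isometry $U=\sum_a\sqrt{p_a}P_a\otimes\ket a$. For an operator $O$ on $AR$ with $\|O\|\leq1$, let $O_c=P_c^\dagger OP_c$. The solution of $(\cN^*\otimes\id)(Y)=O$ is $Y=\sum_cq_cO_c$, and $YP_a=P_a\sum_cq_{c-a}O_c$. For a unit vector $\psi$ we get
\begin{align}
\|(Y\otimes\Id)U\psi\|^2=\sum_{c,c'}M_{cc'}\langle O_c\psi|O_{c'}\psi\rangle\leq\sum_cb_c\|O_c\psi\|^2\leq\kappa' .
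\end{align}

For the other direction, put $y_a=\sum_cT_{ca}x_c/\sqrt{\kappa'}$, so that $\sum_a\|y_a\|^2=1$. Let the reference consist of half of $\Phi$ and the space containing the $x_c$. Take the unit vectors
\begin{align}
\ket\psi=\ket\Phi\ket{x_0},\qquad\ket\phi=\sum_a\ket{\Phi_a}\ket{y_a}\ket a_E .
\end{align}
Then $\tr_EU\ket\psi\bra\phi=\sum_a\sqrt{p_a}\,\Phi_a\otimes\ket{x_0}\bra{y_a}$. Applying $\cN^{-1}$ and using Equation~\eqref{Eq:slack} gives the output
\begin{align}
Z=\frac1{\sqrt{\kappa'}}\sum_cb_c\,\Phi_c\otimes\ket{x_0}\bra{x_c}.
\end{align}
Its trace norm is $\sqrt{\kappa'}$, so $\kappa=\kappa'$ and this input is optimal.

The normalized singular values of $Z$ are $b_c/\kappa$, and both $B$ marginals are maximally mixed. We have $b_0\geq M_{00}\geq p_0q_0^2$ and $\kappa\leq\gamma^2$. For $r\leq0.06$, Equation~\eqref{Eq:q0} therefore gives
\begin{align}
\frac{b_0}\kappa\geq\frac{(1-2r)^2}{1-r}>0.82 .
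\end{align}
By Equation~\eqref{Eq:hashing}, $\Delta(Z)<0$.
\end{proof}

\section{Evaluation of the examples}\label{App:examples}

\subsection{Amplitude damping}

The Kraus operators are $K_0=\operatorname{diag}(1,\sqrt\eta)$ and $K_1=\sqrt{1-\eta}\,\ket0\bra1$. Let $\|O\|\leq1$ and $(\cA_\eta^*\otimes\id)(Y)=O$. In blocks that act on $R$,
\begin{align}
O=\begin{pmatrix}a&b\\c&f\end{pmatrix},\qquad Y=\begin{pmatrix}a&b/\sqrt\eta\\c/\sqrt\eta&(f-(1-\eta)a)/\eta\end{pmatrix}.
\end{align}
For a unit vector $\psi=(x,y)$,
\begin{align}
\sum_j\|YK_j\psi\|^2=\|ax+by\|^2+\frac{\|cx+fy-(1-\eta)ay\|^2}\eta+(1-\eta)\Big(\|ay\|^2+\frac{\|cy\|^2}\eta\Big).
\end{align}
Put $u=\|cx+fy\|$ and $v=\|ay\|$. Since $O$ is a contraction, $\|ax+by\|^2\leq1-u^2$ and $\|cy\|^2\leq1-v^2$. The sum is therefore at most
\begin{align}
1+\frac{1-\eta}\eta(u^2+2uv+1)\leq\frac4\eta-3 .
\end{align}
Equality holds without a reference for $O=\operatorname{diag}(-1,1)$ and $\psi=\ket1$. Hence $V=\kappa=4/\eta-3$.

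Equation~\eqref{Eq:kappa-gamma} now gives $\gamma\leq2/\eta-1$, and the input $\ket1\bra1$ attains this value. The claims follow from Theorem~\ref{Thm:cost} and Theorem~\ref{Thm:expansion}(1).

\subsection{Qubit depolarizing noise}

Let $p\leq\frac23$ and $\mu=1/(1-p)$, and let $\bar x$ be the average of the four vectors $x_c$. The objective in Equation~\eqref{Eq:Pauli-kappa} is
\begin{align}
\sum_ap_a\|\mu x_a-(\mu-1)\bar x\|^2=\mu^2+1-\|x_0+(\mu-1)\bar x\|^2 .
\end{align}
Since $\langle x_0,\bar x\rangle\geq-\frac12$, the last norm is at least $(3-\mu)/2$. Equality holds if $x_c=-x_0$ for all $c\neq0$. Thus
\begin{align}
\kappa(\cD_p)=\frac{3\mu^2+6\mu-5}4=\frac{4+4p-5p^2}{4(1-p)^2}.
\end{align}
Summing Equation~\eqref{Eq:slack} over $c$ and using $\sum_cM_{cc'}=(p*q)_{c'}$ gives $b_0-\sum_{c\neq0}b_c=1$. Hence $b_0/\kappa=(1+1/\kappa)/2$. For $p\leq0.15$ we have $\kappa<1.56$, so $b_0/\kappa>0.82$. Equation~\eqref{Eq:hashing} and Theorem~\ref{Thm:cost} give the claim.

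\end{document}
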